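# Characterising Eviction and Reception via Chains and Obstructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Eviction and reception remove models from, and add models to, a finite belief base. Guimarães, Ozaki and Ribeiro characterised the logics compatible with these operations by a condition that must be tested on every set of models. We give structural criteria instead. For compact logics, which include all fragments of first-order logic under the usual semantics, compatibility amounts to a chain condition together with the ability to express a contradiction (eviction) or a tautology (reception). For every logic with a countable language, and for each of the two operations, we determine whether countably many new formulae can make the logic compatible. This is possible exactly when there is no *obstruction*, a configuration of finite bases and finite sets of models. The new formulae need not combine conjunctively. It follows that no countable logic extending $\mathcal{EL}$ inclusions over one concept name and one role name supports either operation, over arbitrary or over finite interpretations. In contrast, DL-Lite$_\mathcal{R}$ supports eviction even with an infinite signature.

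## 1 Introduction

Belief Change asks how an agent can take in new information while altering its beliefs as little as possible (Alchourrón, Gärdenfors, and Makinson 1985). Guimarães, Ozaki, and Ribeiro (2023a), henceforth GOR, study this question when the beliefs form a finite base and the input is a set of models. *Eviction* removes the input models and *reception* adds them. The ideal outcome may have no finite base, so a rational operation returns a closest outcome that has one. A logic is *compatible* with the operation if a closest outcome always exists.

The representation theorems of GOR assume compatibility, which their Theorem 16 characterises through immediate predecessors and successors of arbitrary sets of models. These neighbours are precisely the closest outcomes, so the test is no easier than the definition. GOR obtain a simpler test when there are finitely many bases up to equivalence, and they treat other logics one at a time. Later work adds further incompatible logics and recovers compatibility by restricting the inputs (Guimarães, Ozaki, and Ribeiro 2023b; Ozaki and Ribeiro 2026).

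This leaves two questions. Which feature of a logic causes incompatibility? Can a richer language remove it? The second does not follow from the first, because new formulae supply missing outcomes but also compete with the old ones.

For compact logics we answer the first question with chain conditions on finite bases (Theorem 3). Our main result, Theorem 9, answers the second for every countable language, with no assumption on the connectives or on the satisfaction relation. A countable compatible extension exists if and only if the logic has no obstruction. The theorem treats the two operations separately. Its extensions are satisfaction systems in the general sense of GOR, where a base need not mean the conjunction of its members. For reception we also characterise when that reading can be kept.

As an application, we show that the incompatibility of $\mathcal{ALC}$ found by GOR cannot be repaired by any countable extension, not even by second-order logic. The cause is already present in $\mathcal{EL}$ with two symbols, and it persists over finite interpretations. We also remove the finite signature assumption from their eviction result for DL-Lite$_\mathcal{R}$.

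Section 2 fixes notation. Section 3 relates compatibility to chains, and Section 4 characterises the logics with compatible extensions. Section 5 applies the results. Section 6 discusses earlier work and Section 7 concludes. The proofs are in the appendix.

## 2 Notation and Basic Notions

We write $\subset$ for strict inclusion. A *satisfaction system* $\Lambda=(\mathcal L,\mathfrak M,\models)$ consists of a language, a set of models, and an arbitrary relation between models and *bases*, that is, subsets of $\mathcal L$. Put
$$\mathrm{Mod}(\mathcal B)=\{M\in\mathfrak M\mid M\models\mathcal B\},\qquad \mathrm{FR}(\Lambda)=\{\mathrm{Mod}(\mathcal B)\mid \mathcal B\subseteq\mathcal L\text{ finite}\}.$$
The members of $\mathrm{FR}(\Lambda)$ are *finitely representable*.

Following GOR, $\Lambda$ is *eviction-compatible* if, for every finite base $\mathcal B$ and every $\mathbb M\subseteq\mathfrak M$, the set $\mathrm{Mod}(\mathcal B)\setminus\mathbb M$ has a maximal finitely representable subset. Equivalently, every subset of a member of $\mathrm{FR}(\Lambda)$ has one. The system is *reception-compatible* if every $\mathrm{Mod}(\mathcal B)\cup\mathbb M$ has a minimal finitely representable superset. These are exactly the systems with operations that satisfy the respective rationality postulates of GOR.

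We use three properties of satisfaction systems.

- $\Lambda$ is *countable* if $\mathcal L$ is countable. Then $\mathrm{FR}(\Lambda)$ is countable, but $\mathfrak M$ may have any size.
- $\Lambda$ has the *reverse monotonic bijection property* (RMBP) if $\mathrm{Mod}(\mathcal B\cup\mathcal B')=\mathrm{Mod}(\mathcal B)\cap\mathrm{Mod}(\mathcal B')$ for all bases. Then $\mathrm{FR}(\Lambda)$ is closed under binary intersection.
- $\Lambda$ is *compact* if, whenever $\bigcap\mathcal X\subseteq\bigcup\mathcal Y$ with $\mathcal X,\mathcal Y\subseteq\mathrm{FR}(\Lambda)$, the same inclusion holds for some finite subfamilies of $\mathcal X$ and $\mathcal Y$. Here $\bigcap\emptyset=\mathfrak M$.

All signatures are countable. For first-order languages, including Description Logics (Baader et al. 2017), the *unrestricted semantics* takes as models all interpretations whose domain lies in a fixed infinite set. The *finite semantics* keeps those with finite domain. Every first-order language is compact under the unrestricted semantics, by the compactness and Löwenheim–Skolem theorems. Every language of classical propositional formulae is compact as well.

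An *extension* of $\Lambda$ is a system $(\mathcal L',\mathfrak M,\models')$ with $\mathcal L\subseteq\mathcal L'$ in which $\models'$ agrees with $\models$ on subsets of $\mathcal L$. If $\Lambda$ is countable, then every countable family $\mathcal G\supseteq\mathrm{FR}(\Lambda)$ of sets of models equals $\mathrm{FR}(\Lambda')$ for some countable extension $\Lambda'$. To see this, add a formula $g_G$ for each $G\in\mathcal G$, give $\{g_G\}$ the models $G$, and give every other base $\mathcal B$ the models $\mathrm{Mod}(\mathcal B\cap\mathcal L)$.

## 3 Chains and Characterisation

An infinite sequence of ever better candidates threatens compatibility. The threat can only be averted by a set that stays within the limit of the sequence and is never overtaken by it.

**Definition 1.** An *eviction chain* is an infinite sequence $F_0\subset F_1\subset\cdots$ in $\mathrm{FR}(\Lambda)$ whose terms are all contained in one member of $\mathrm{FR}(\Lambda)$. A set $K\subseteq\mathfrak M$ *outruns* it if
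$$K\subseteq\bigcup_nF_n\quad\text{and}\quad K\not\subseteq F_n\text{ for every }n.$$
A *reception chain* is an infinite sequence $F_0\supset F_1\supset\cdots$ in $\mathrm{FR}(\Lambda)$ whose terms all contain one member of $\mathrm{FR}(\Lambda)$. A set $K$ *outruns* it if $\bigcap_nF_n\subseteq K$ and $F_n\not\subseteq K$ for every $n$.

**Lemma 2.** If $\Lambda$ is eviction-compatible, then $\emptyset\in\mathrm{FR}(\Lambda)$ and every eviction chain is outrun by a member of $\mathrm{FR}(\Lambda)$. The same holds for reception, with $\mathfrak M$ in place of $\emptyset$.

In a compact system no finitely representable set outruns a chain. This gives a test that mentions no input sets at all.

**Theorem 3.** A compact satisfaction system $\Lambda$ is

- eviction-compatible iff $\emptyset\in\mathrm{FR}(\Lambda)$ and $\Lambda$ has no eviction chain; and
- reception-compatible iff $\mathfrak M\in\mathrm{FR}(\Lambda)$ and $\Lambda$ has no reception chain.

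The implications from right to left hold in every satisfaction system.

A finite family has no chains, so Lemma 2 and Theorem 3 contain Corollary 17 of GOR. Compactness also lets us reduce reception to inputs with one model.

**Proposition 4.** Let $\Lambda$ be compact, with the RMBP and $\mathfrak M\in\mathrm{FR}(\Lambda)$. Then $\Lambda$ is reception-compatible iff $\mathrm{Mod}(\mathcal B)\cup\{M\}$ has a minimal finitely representable superset for every finite base $\mathcal B$ and every model $M$.

Without compactness, chains still decide the matter when the appropriate connective is available.

**Proposition 5.** Let $\Lambda$ be countable.

- If $\mathrm{FR}(\Lambda)$ is closed under binary union, then $\Lambda$ is eviction-compatible iff $\mathrm{FR}(\Lambda)$ contains $\emptyset$ and the union of every eviction chain.
- If $\mathrm{FR}(\Lambda)$ is closed under binary intersection, then $\Lambda$ is reception-compatible iff $\mathrm{FR}(\Lambda)$ contains $\mathfrak M$ and the intersection of every reception chain.

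Two examples mark the limits of these tests. The first shows that, in general, entailment between finite bases does not determine compatibility.

**Example 6.** Take the formulae $\top\sqsubseteq\bot$ and $\alpha_m=(\exists r^m.\top\sqsubseteq\exists r^{m+1}.\top)$ for $m\ge0$. Each $\alpha_m$ entails $\alpha_{m+1}$, and a path with $m$ edges separates the two. Under both semantics, the finitely representable sets are
$$\emptyset\subset\mathrm{Mod}(\{\alpha_0\})\subset\mathrm{Mod}(\{\alpha_1\})\subset\cdots\subset\mathfrak M.$$
Under the unrestricted semantics the system is not eviction-compatible, by Theorem 3. Under the finite semantics it is, by Proposition 5. Indeed, an interpretation with $m$ elements satisfies $\alpha_m$, because a walk with $m$ edges in it contains a cycle.

The second shows that the converse of Lemma 2 fails.

**Example 7.** Let $\mathfrak M=\{u_i,v_i\mid i\in\mathbb N\}\cup\{*\}$. For $m,n\in\mathbb N\cup\{\infty\}$, not both infinite, take a formula with models $S_{m,n}=\{u_i\mid i<m\}\cup\{v_i\mid i<n\}$, and read bases conjunctively. Every eviction chain is outrun by $S_{\infty,0}$ or by $S_{0,\infty}$. Yet $\mathfrak M\setminus\{*\}$ has no maximal finitely representable subset.

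## 4 Compatible Extensions

The system of Example 7 becomes eviction-compatible once we add a formula for $\mathfrak M\setminus\{*\}$. We now determine when a repair of this kind exists. Countability is the natural restriction: a formalism whose expressions are finite words over a countable alphabet is countable, whereas a formula for every set of models would make the question trivial.

Consider a game whose positions are pairs $(F,A)$. Here $F$ is the set of models of the current base and $A$ is a finite set of forbidden models. One player proposes a strictly weaker base that avoids $A$. The opponent either accepts it, or keeps the current base and forbids one model that the proposal rejects. An obstruction is a set of positions within which the first player can go on for ever.

**Definition 8.** Let $\mathcal O$ be a non-empty set of pairs $(F,A)$ with $F\in\mathrm{FR}(\Lambda)$ and $A\subseteq\mathfrak M$ finite. It is an *eviction obstruction* if there is $E\in\mathrm{FR}(\Lambda)$ such that, for every $(F,A)\in\mathcal O$:

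- **(E1)** $F\subseteq E\setminus A$;
- **(E2)** there is $F'\supset F$ such that $(F',A)\in\mathcal O$, and $(F,A\cup\{M\})\in\mathcal O$ for every model $M\notin F'$.

It is a *reception obstruction* if there is $E\in\mathrm{FR}(\Lambda)$ such that, for every $(F,A)\in\mathcal O$:

- **(R1)** $E\cup A\subseteq F$;
- **(R2)** there is $F'\subset F$ such that $(F',A)\in\mathcal O$, and $(F,A\cup\{M\})\in\mathcal O$ for every model $M\in F'$.

We can now state the main result.

**Theorem 9.** For every countable satisfaction system $\Lambda$, the following are equivalent.

- **(a)** Some countable extension of $\Lambda$ is eviction-compatible.
- **(b)** There is a countable family $\mathcal K$ of sets of models such that every eviction chain of $\Lambda$ is outrun by a member of $\mathcal K$.
- **(c)** $\Lambda$ has no eviction obstruction.

The same holds with reception in place of eviction throughout.

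Condition (a) ranges over all countable extensions and all inputs. The positions in (c) involve only finite bases of $\Lambda$ and finite sets of models.

To get from (b) to (a), it is not enough to add $\mathcal K$ to the language, as Example 7 shows. We add the sets $F\cup K$, each with finitely many models deleted. The deletions force every new chain to interleave with an old one.

A *dense chain* is a family $(F_q)$ in $\mathrm{FR}(\Lambda)$, indexed by the dyadic rationals in $(0,1)$, with $F_p\subset F_q$ whenever $p<q$. A model $M\in F$ is *generic for* $F$ if $F\subseteq H$ for every $H\in\mathrm{FR}(\Lambda)$ with $M\in H$.

**Corollary 10.** Let $\Lambda$ be countable.

1. If $\Lambda$ has a dense chain, then no countable extension of $\Lambda$ is eviction-compatible, and none is reception-compatible.
2. If every non-empty member of $\mathrm{FR}(\Lambda)$ has a generic model, then $\Lambda$ has a countable reception-compatible extension iff it has no dense chain.

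Item 2 applies to every language of $\mathcal{ALC}$ concept inclusions under the unrestricted semantics. For a generic model of a consistent base, take a disjoint union of countably many of its countable models, among them a countermodel to each inclusion that it does not entail.

Theorem 9 does not promise an extension with the RMBP. For reception, that further demand has its own criterion.

**Proposition 11.** Let $\Lambda$ be countable, with the RMBP and $\mathrm{Mod}(\emptyset)=\mathfrak M$. Let $\mathcal G$ consist of those intersections of subfamilies of $\mathrm{FR}(\Lambda)$ that have a finitely representable subset. Then $\Lambda$ has a countable reception-compatible extension with the RMBP iff $\mathcal G$ is countable.

**Example 12.** Take the propositional language $\{\bot,p_1,p_2,\dots\}$. The set of valuations that make infinitely many atoms true outruns every reception chain. Hence a countable reception-compatible extension exists. None has the RMBP, because different sets of atoms define different members of $\mathcal G$.

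## 5 Compatibility: Use Cases

Table 1 collects the applications.

| Satisfaction system | Eviction | Reception |
|---|---|---|
| Countable Boolean systems with $\mathrm{FR}(\Lambda)$ infinite | Never | Never |
| $\mathcal{EL}$ inclusions with a concept name and a role name, either semantics | Never | Never |
| Propositional Horn logic† | Never | Never |
| DL-Lite$_\mathcal{R}$† | Yes | No |
| $\mathcal{ALC}$ with axioms of bounded length† | Yes | No |
| $k$-CNF† | Yes | No |

*Table 1: "Never" means that no countable extension, including the system itself, is compatible. †: infinite signature and the usual semantics.*

### 5.1 The Case of Boolean Logics

Call $\Lambda$ *Boolean* if $\mathrm{FR}(\Lambda)$ is closed under binary intersection and complement. For countable Boolean systems, the finite case treated by GOR is the only positive one.

**Theorem 13.** Let $\Lambda$ be countable and Boolean. If $\mathrm{FR}(\Lambda)$ is finite, then $\Lambda$ is eviction- and reception-compatible. Otherwise no countable extension of $\Lambda$ has either property.

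Compactness is not assumed. The negative case includes LTL over traces, the modal $\mu$-calculus over pointed Kripke structures, and first-order logic with equality over finite structures.

### 5.2 The Case of $\mathcal{EL}$ and Horn Logic

The concepts of $\mathcal{EL}$ are built from $\top$ and concept names using $\sqcap$ and $\exists r$. Although $\mathcal{EL}$ has neither negation nor disjunction, its inclusions can bound a binary fraction written along a path. Varying the bound produces a dense chain.

**Theorem 14.** Each of the following systems has a dense chain:

1. $\mathcal{EL}$ concept inclusions over a signature with at least one concept name and one role name, under the unrestricted or the finite semantics;
2. propositional Horn logic with infinitely many atoms.

Hence no countable extension of these systems is eviction-compatible or reception-compatible.

The extensions in item 1 include $\mathcal{ALC}$, so the result contains Theorem 25 of GOR. They also include fixpoint logics and second-order logic.

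### 5.3 The Case of Bounded Axioms

The dense chains above use axioms of unbounded length. For eviction this is essential, while the size of the signature is not.

A *substitution* maps each symbol of the signature to a symbol of the same kind and arity, not necessarily injectively. A language is *finitely patterned* if it consists of all substitution instances of finitely many first-order sentences.

**Theorem 15.** A finitely patterned language has no eviction chain, under the unrestricted or the finite semantics. It is therefore eviction-compatible iff it has an inconsistent finite base.

**Corollary 16.** With infinitely many symbols of each kind and the usual semantics, the following are eviction-compatible and not reception-compatible:

- DL-Lite$_\mathcal{R}$;
- $\mathcal{ALC}$ axioms of length at most $k$, for any fixed $k$ large enough to allow $P(a)$ and $\neg P(a)$ for concept names $P$;
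- propositional clauses with at most $k$ literals, for any fixed $k\ge1$.

## 6 Related Work

The framework is due to GOR. Their proofs for ABoxes and DL-Lite$_\mathcal{R}$ already use the absence of chains as a sufficient condition, and their eviction proof for $\mathcal{ALC}$ passes from finite paths to an infinite one. Theorem 3 gives the general principle behind both arguments. Propositions 4, 5 and 11 use their observation that intersections make minimal supersets unique.

Guimarães, Ozaki, and Ribeiro (2023b) give further negative results and study restricted inputs for $\mathcal{EL}$ and for $\mathcal{ALC}$ with Boolean combinations of axioms. Ozaki and Ribeiro (2026) show that $\mathcal{EL}_\bot$ concepts admit eviction but not reception and that $\mathcal{ALC}$ concepts admit neither. They also obtain positive results for classes of tree-shaped inputs. We do not claim the incompatibility of these particular logics as new. Theorems 13 and 14 exclude all countable extensions at once, and Theorem 9 says exactly when such an exclusion holds.

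Klumpp and Ribeiro (2024) treat any encoding by finite words as a method of finite representation, and they show by counting that no encoding captures all theories of logics such as LTL. Our extensions follow the same view. Counting theories does not settle compatibility, which asks only for closest approximations: Example 12 has uncountably many theories and a countable compatible extension. Closest approximations also underlie the Horn bounds of Selman and Kautz (1996).

Several of our tools are classical. De Brecht et al. (2006) study Noetherian conditions on families of closed sets in learning theory. The equivalence of (b) and (c) in Theorem 9 is modelled on condensation point and Baire category arguments (Kechris 1995). Generic models correspond to the Armstrong relations of database theory (Fagin 1982). The thresholds in Theorem 14 are inspired by the lexicographic description of $\beta$-expansions (Parry 1960).

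## 7 Conclusion and Future Work

For compact logics, compatibility reduces to a chain condition. For arbitrary countable logics, the absence of an obstruction is necessary for compatibility, and it is sufficient after a countable extension. Thus some incompatible logics merely lack formulae, while others, among them $\mathcal{EL}$ ontologies, have no countable repair.

We have not characterised when an eviction-compatible extension can keep the RMBP, or when a single extension can serve both operations. Our construction is also not effective, and it would be useful to know when the extension can have decidable entailment.

## References

Alchourrón, C. E.; Gärdenfors, P.; and Makinson, D. 1985. On the Logic of Theory Change: Partial Meet Contraction and Revision Functions. *Journal of Symbolic Logic*, 50(2): 510–530.

Baader, F.; Horrocks, I.; Lutz, C.; and Sattler, U. 2017. *An Introduction to Description Logic*. Cambridge University Press.

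de Brecht, M.; Kobayashi, M.; Tokunaga, H.; and Yamamoto, A. 2006. Families of Closed Sets and Inductive Inference from Positive Data. *RIMS Kôkyûroku*, 1489.

Fagin, R. 1982. Horn Clauses and Database Dependencies. *Journal of the ACM*, 29(4): 952–985.

Guimarães, R.; Ozaki, A.; and Ribeiro, J. S. 2023a. Finite Based Contraction and Expansion via Models. In *AAAI 2023*. arXiv:2303.03034.

Guimarães, R.; Ozaki, A.; and Ribeiro, J. S. 2023b. Eviction and Reception for Description Logic Ontologies (Preliminary Results). *CEUR Workshop Proceedings*, 3464.

Kechris, A. S. 1995. *Classical Descriptive Set Theory*. Springer.

Klumpp, D.; and Ribeiro, J. S. 2024. Effective AGM Belief Contraction: A Journey beyond the Finitary Realm (Technical Report). arXiv:2409.09171.

Ozaki, A.; and Ribeiro, J. S. 2026. Model Change for Description Logic Concepts. In *AAAI 2026*. arXiv:2603.05562.

Parry, W. 1960. On the $\beta$-Expansions of Real Numbers. *Acta Mathematica Academiae Scientiarum Hungaricae*, 11: 401–416.

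Selman, B.; and Kautz, H. 1996. Knowledge Compilation and Theory Approximation. *Journal of the ACM*, 43(2): 193–224.

## A Proofs for Section 3

We abbreviate $\mathrm{FR}(\Lambda)$ to $\mathrm{FR}$. This family is non-empty, since it contains $\mathrm{Mod}(\emptyset)$.

The *dual* of $\Lambda$ is obtained by replacing $\models$ with its complement. Its finitely representable sets are the complements of those of $\Lambda$. Passing to the dual preserves countability, compactness and extensions. It exchanges eviction and reception in the definitions of compatibility, chains, outrunning and obstructions, where a position $(F,A)$ becomes $(\mathfrak M\setminus F,A)$. It also exchanges unions and intersections. So it suffices to prove the eviction halves of Lemma 2, Theorem 3, Proposition 5 and Theorem 9.

**Proof of Lemma 2.** Evicting all models shows that $\emptyset\in\mathrm{FR}$. The union $Y$ of an eviction chain $(F_n)$ lies in a member of $\mathrm{FR}$, so it has a maximal finitely representable subset $G$. If $G\subseteq F_n$, then $G\subset F_{n+1}\subseteq Y$, contradicting maximality. Thus $G$ outruns the chain. ∎

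**Proof of Theorem 3.** Suppose that $\emptyset\in\mathrm{FR}$ and that some $X\subseteq E\in\mathrm{FR}$ has no maximal finitely representable subset. Starting from $\emptyset$, we can pass again and again to a strictly larger finitely representable subset of $X$. This gives an eviction chain, and proves the implication from right to left.

Conversely, let $\Lambda$ be compact and eviction-compatible. By Lemma 2, $\emptyset\in\mathrm{FR}$, and any eviction chain $(F_n)$ is outrun by some $G\in\mathrm{FR}$. Compactness applied to $G\subseteq\bigcup_nF_n$ gives $G\subseteq F_n$ for some $n$, a contradiction. So there is no eviction chain. ∎

**Proof of Proposition 4.** Necessity is immediate. For sufficiency, by Theorem 3 it is enough to rule out reception chains. Let $(F_n)$ be one, let $Y=\bigcap_nF_n$, and let $E\in\mathrm{FR}$ satisfy $E\subseteq Y$.

For each $M\in Y$, choose a minimal finitely representable superset $R_M$ of $E\cup\{M\}$. The set $R_M\cap F_n$ is also a finitely representable superset, so $R_M\subseteq F_n$ for every $n$. Hence $\bigcap_nF_n=\bigcup_{M\in Y}R_M$. By compactness, some $F_n$ is contained in a finite union of the sets $R_M$. Then $F_n\subseteq Y\subseteq F_{n+1}$, a contradiction. ∎

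**Proof of Proposition 5.** Let $\Lambda$ be eviction-compatible, so that $\emptyset\in\mathrm{FR}$. Let $G$ be a maximal finitely representable subset of the union $Y$ of an eviction chain $(F_n)$. Since $G\cup F_n\in\mathrm{FR}$, maximality gives $F_n\subseteq G$ for all $n$. So $Y=G\in\mathrm{FR}$.

Conversely, let $X\subseteq E\in\mathrm{FR}$. List the finitely representable subsets of $X$, which include $\emptyset$, as $H_0,H_1,\dots$, allowing repetitions. The sets $H_0\cup\dots\cup H_n$ either stabilise or, with repetitions removed, form an eviction chain. In both cases $\bigcup_nH_n\in\mathrm{FR}$, and this is the greatest finitely representable subset of $X$. ∎

## B Proofs for Section 4

**Proof of Theorem 9.** Throughout this proof, "chain" means an eviction chain of $\Lambda$. Enumerations may contain repetitions.

**(a) ⇒ (b).** Let $\Lambda'$ be a countable eviction-compatible extension. Every chain is also an eviction chain of $\Lambda'$. By Lemma 2 we can take $\mathcal K=\mathrm{FR}(\Lambda')$.

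**(b) ⇒ (a).** We may assume that $\emptyset\in\mathcal K$. Enumerate as $(H_j,K_j)_{j\in\mathbb N}$ all pairs $(H,K)\in\mathrm{FR}\times\mathcal K$ such that $H\cup K$ is contained in a member of $\mathrm{FR}$.

We define sets $G_j$ by recursion on $j$. For each $i<j$ with $G_i\not\subseteq H_j$, choose one model in $G_i\setminus H_j$. Let $D_j$ be the finite set of chosen models, and put
$$G_j=H_j\cup(K_j\setminus D_j).$$
No model of $D_j$ belongs to $G_j$. Therefore
$$H_j\subseteq G_j\subseteq H_j\cup K_j,\quad\text{and } K_j\setminus G_j\text{ is finite};\tag{1}$$
$$\text{if } i<j\text{ and }G_i\subseteq G_j,\text{ then }G_i\subseteq H_j.\tag{2}$$

Let $\mathcal G=\{\emptyset\}\cup\{G_j\mid j\in\mathbb N\}$. The pairs $(H,\emptyset)$ show that $\mathrm{FR}\subseteq\mathcal G$. By Section 2, $\mathcal G=\mathrm{FR}(\Lambda')$ for a countable extension $\Lambda'$.

Suppose that $\Lambda'$ is not eviction-compatible. Then some subset $X$ of a member of $\mathcal G$ has no maximal subset in $\mathcal G$. By (1) and the choice of the pairs, $X\subseteq E$ for some $E\in\mathrm{FR}$.

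*Claim.* For every $G\in\mathcal G$ with $G\subseteq X$, there is $H\in\mathrm{FR}$ with $G\subset H\subseteq X$.

Indeed, since there is no maximal subset, there is an infinite sequence $G\subset G_{i_1}\subset G_{i_2}\subset\cdots$ of subsets of $X$. The indices are distinct natural numbers, so $i_k<i_{k+1}$ for some $k$. By (2) and (1),
$$G\subset G_{i_k}\subseteq H_{i_{k+1}}\subseteq G_{i_{k+1}}\subseteq X.$$
This proves the claim.

Enumerate $\mathcal K$ as $L_0,L_1,\dots$. We build a chain $(F_n)$ inside $X$. The claim applied to $\emptyset$ provides $F_0$. Given $F_n$, let $K=L_n$ if $L_n\subseteq X$, and let $K=\emptyset$ otherwise. Since $F_n\cup K\subseteq X\subseteq E$, we have $(F_n,K)=(H_j,K_j)$ for some $j$. By (1), $F_n\subseteq G_j\subseteq X$. The claim provides $F_{n+1}\in\mathrm{FR}$ with $G_j\subset F_{n+1}\subseteq X$. By (1) again,
$$\text{if }L_n\subseteq X,\text{ then }L_n\setminus F_{n+1}\text{ is finite}.\tag{3}$$

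By (b), some $L_n$ outruns this chain. Then $L_n\subseteq\bigcup_mF_m\subseteq X$. By (3), only finitely many models of $L_n$ lie outside $F_{n+1}$, and each of them enters the chain at some stage. So $L_n\subseteq F_m$ for large $m$, a contradiction.

**(b) ⇒ (c).** Let $\mathcal O$ be an eviction obstruction with bound $E$, and let $L_0,L_1,\dots$ be any sets of models. We build a chain that none of them outruns.

Start with any $(F_0,A_0)\in\mathcal O$. Given $(F_n,A_n)\in\mathcal O$, let $F'$ be supplied by (E2).

- If $L_n\subseteq F'$, put $(F_{n+1},A_{n+1})=(F',A_n)$.
- Otherwise choose $M\in L_n\setminus F'$ and put $A_{n+1}=A_n\cup\{M\}$. Then $(F_n,A_{n+1})\in\mathcal O$. Apply (E2) to this pair to obtain $F_{n+1}\supset F_n$ with $(F_{n+1},A_{n+1})\in\mathcal O$.

By (E1), $(F_n)$ is a chain inside $E$. Both $(F_n)$ and $(A_n)$ are increasing, so (E1) also shows that every $A_n$ is disjoint from $\bigcup_mF_m$. In the first case $L_n\subseteq F_{n+1}$. In the second, $L_n\not\subseteq\bigcup_mF_m$. Thus no $L_n$ outruns the chain, and (b) fails.

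**(c) ⇒ (b).** Call a set of chains *small* if some countable family of sets contains, for each of these chains, a set that outruns it. Subsets and countable unions of small sets are small.

Suppose that (b) fails. Since $\mathrm{FR}$ is countable, there is $E\in\mathrm{FR}$ such that the set of chains inside $E$ is not small. For $F\in\mathrm{FR}$ and finite $A\subseteq\mathfrak M$, let $C(F,A)$ be the set of chains $(F_n)$ such that
$$\bigcup_nF_n\subseteq E\setminus A\quad\text{and}\quad F\subseteq F_n\text{ for some }n.$$
We show that
$$\mathcal O=\{(F,A)\mid C(F,A)\text{ is not small}\}$$
is an eviction obstruction. It is non-empty, because the countably many sets $C(F,\emptyset)$ cover the chains inside $E$. It satisfies (E1), because a set that is not small is non-empty.

For (E2), fix $(F,A)\in\mathcal O$ and put
$$Z=\{M\in\mathfrak M\mid C(F,A\cup\{M\})\text{ is small}\}.$$
For each $H\in\mathrm{FR}$ with $Z\not\subseteq H$, choose one model in $Z\setminus H$. The chosen models form a countable set $Z_0\subseteq Z$ such that
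$$\text{for all }H\in\mathrm{FR},\quad Z_0\subseteq H\text{ implies }Z\subseteq H.\tag{4}$$
Let $S$ consist of the chains outrun by $Z_0$, together with the chains in $C(F,A\cup\{M\})$ for $M\in Z_0$. Then $S$ is small.

Consider a chain in $C(F,A)\setminus S$. Each $M\in Z_0$ belongs to its union, since otherwise the chain would lie in $C(F,A\cup\{M\})$. As $Z_0$ does not outrun the chain, some term contains $Z_0$, and by (4) that term contains $Z$. A sufficiently late term $F'$ therefore satisfies $Z\subseteq F'$ and $F\subset F'$. The chain belongs to $C(F',A)$. We have shown that
$$C(F,A)\subseteq S\cup\bigcup\{C(F',A)\mid F'\in\mathrm{FR},\ F\subset F',\ Z\subseteq F'\}.$$

The union is countable and $C(F,A)$ is not small. Hence $(F',A)\in\mathcal O$ for some $F'\supset F$ with $Z\subseteq F'$. If $M\notin F'$, then $M\notin Z$, which means that $(F,A\cup\{M\})\in\mathcal O$. This is (E2). ∎

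**Proof of Corollary 10.** *Item 1.* Let $(F_q)$ be a dense chain. For each real $x\in(0,1)$, choose dyadic rationals $q_n\in(0,x)$ that increase strictly to $x$. Then $c_x=(F_{q_n})_n$ is an eviction chain, bounded by $F_q$ for any dyadic $q\in(x,1)$.

If $K$ outruns $c_x$ and $x<y$, then $K\subseteq F_q$ for any dyadic $q\in(x,y)$. So $K$ is contained in a term of $c_y$ and does not outrun it. Each set therefore outruns at most one of the uncountably many chains $c_x$, and condition (b) of Theorem 9 fails. The sets $\mathfrak M\setminus F_{1-q}$ form a dense chain of the dual system, which gives the statement for reception.

*Item 2.* By item 1 and Theorem 9, it suffices to build a dense chain from a reception obstruction $\mathcal O$. Call a pair $(G,F)$ of finitely representable sets *good* if there is $(F,A)\in\mathcal O$ such that $A\subseteq G$ and $A$ contains a model generic for $G$. In that case $G\subseteq F$, since $A\subseteq F$ by (R1).

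Take any $(F,A)\in\mathcal O$ and let $F'$ be supplied by (R2). Applying (R2) to $(F',A)$ shows that $F'$ has a proper subset. So $F'$ is non-empty and has a generic model $M$. Now $(F,A\cup\{M\})\in\mathcal O$ and $A\cup\{M\}\subseteq F'$. Hence $(F',F)$ is good, and in particular good pairs exist.

If $(F,A)$ witnesses that $(G,F)$ is good, then $(F',A)$ witnesses that $(G,F')$ is good. Thus $G\subseteq F'\subset F$. So every good pair is a strict inclusion, and it splits into two good pairs $(G,F')$ and $(F',F)$. Assign the two sets of a good pair to $0$ and $1$, and repeatedly assign a splitting set to the midpoint of each interval. The result is a dense chain. ∎

**Proof of Proposition 11.** Let $\Lambda'$ be a countable reception-compatible extension with the RMBP. Let $Y=\bigcap\mathcal X\in\mathcal G$, where $\mathcal X\subseteq\mathrm{FR}$. Since $Y$ has a finitely representable subset, it has a minimal superset $G$ in $\mathrm{FR}(\Lambda')$. For each $F\in\mathcal X$, the set $G\cap F$ is also a superset of $Y$ in $\mathrm{FR}(\Lambda')$, so $G\subseteq F$. Hence $Y=G$. Thus $\mathcal G\subseteq\mathrm{FR}(\Lambda')$, and $\mathcal G$ is countable.

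Conversely, let $\mathcal G$ be countable. It contains $\mathrm{FR}$, and it is closed under binary intersection because $\mathrm{FR}$ is. Add a formula $g_G$ for each $G\in\mathcal G$, and give a base $\mathcal B$ the models
$$\mathrm{Mod}(\mathcal B\cap\mathcal L)\cap\bigcap\{G\mid g_G\in\mathcal B\}.$$
This is a countable extension with the RMBP, and its finitely representable sets are exactly the members of $\mathcal G$. The family $\mathcal G$ contains $\mathfrak M$ and the intersection of each of its reception chains. Proposition 5 gives reception-compatibility. ∎

## C Proofs for Section 5

**Proof of Theorem 13.** We have $\emptyset,\mathfrak M\in\mathrm{FR}$, so the finite case follows from Theorem 3.

Let $\mathrm{FR}$ be infinite. A member with infinitely many finitely representable subsets splits into two non-empty members, and one of the two again has infinitely many such subsets. Starting from $\mathfrak M$ and setting the other part aside each time, we obtain pairwise disjoint non-empty sets $T_0,T_1,\dots\in\mathrm{FR}$.

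Let $\mathcal O$ consist of the pairs $(F,A)$ in which $F$ is a finite union of sets $T_i$ and $A$ is a finite set disjoint from $F$. It satisfies (E1) with $E=\mathfrak M$. For (E2), choose $T_j$ disjoint from $F\cup A$ and put $F'=F\cup T_j$. So $\mathcal O$ is an eviction obstruction. The dual system has the same finitely representable sets, so $\Lambda$ also has a reception obstruction. Now apply Theorem 9. ∎

**Proof of Theorem 14.** For a binary word $w=w_1\cdots w_m$, let $\mathrm{val}(w)=\sum_iw_i2^{-i}$. Say that an infinite bit sequence $b$ *reaches* $q$ if $\mathrm{val}(b_1\cdots b_m)\ge q$ for some $m$.

Fix a dyadic $q\in(0,1)$. Let $u$ be the shortest word with $\mathrm{val}(u)=q$, let $n$ be its length, and put $W_q=\{w\in\{0,1\}^n\mid\mathrm{val}(w)\ge q\}$. Both $q$ and $\mathrm{val}(b_1\cdots b_n)$ are multiples of $2^{-n}$, and finitely many later bits contribute less than $2^{-n}$. So $b$ reaches $q$ iff $b_1\cdots b_n\in W_q$. It follows that
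$$b\text{ reaches }q\iff\text{some }w\in W_q\text{ has }w_i\le b_i\text{ for all }i\le n.\tag{5}$$

*Item 1.* Let $P$ be a concept name and $r$ a role name. Define
$$C_\varepsilon=\top,\qquad C_{0w}=\exists r.\exists r.C_w,\qquad C_{1w}=\exists r.\exists r.(P\sqcap C_w),$$
$$\mathcal T_q=\{\top\sqsubseteq\exists r.\top\}\cup\{\exists r.(P\sqcap\exists r.(P\sqcap C_w))\sqsubseteq P\mid w\in W_q\}.$$
Call an infinite $r$-walk $d_0,d_1,\dots$ in an interpretation $\mathcal I$ *critical* if $d_0\notin P^{\mathcal I}$ and $d_1,d_2\in P^{\mathcal I}$. Its bit sequence is given, for $i\ge1$, by $b_i=1$ iff $d_{2i+2}\in P^{\mathcal I}$.

Suppose that $\mathcal I$ satisfies $\top\sqsubseteq\exists r.\top$, so that every finite walk extends to an infinite one. Then $\mathcal I$ violates the inclusion for $w$ iff some critical walk has $w_i\le b_i$ for all $i\le n$. By (5), the models of $\mathcal T_q$ are exactly the models of $\top\sqsubseteq\exists r.\top$ in which no critical walk has a bit sequence reaching $q$. Hence $\mathrm{Mod}(\mathcal T_q)\subseteq\mathrm{Mod}(\mathcal T_{q'})$ whenever $q<q'$.

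For strictness, take the domain $\{0,\dots,2n+3\}$, with $r$-edges $(i,i+1)$ for $i<2n+3$ and an $r$-loop at $2n+3$. Interpret $P$ as $\{1,2\}\cup\{2i+2\mid u_i=1\}$, and interpret any other symbols arbitrarily. The only edge with both ends in $P$ is $(1,2)$. So the only critical walk starts at $0$, and its bit sequence is $u000\cdots$. This finite interpretation violates $\mathcal T_q$ and satisfies $\mathcal T_{q'}$ for every $q'>q$. We thus have a dense chain under both semantics.

*Item 2.* Let $\mathcal H_q=\{(\bigwedge_{w_i=1}p_i)\to\bot\mid w\in W_q\}$. By (5), a valuation satisfies $\mathcal H_q$ iff the sequence of truth values of $p_1,p_2,\dots$ does not reach $q$. So the sets $\mathrm{Mod}(\mathcal H_q)$ increase with $q$. The valuation $u000\cdots$ shows that they increase strictly.

The last assertion of the theorem follows from Corollary 10. ∎

**Proof of Theorem 15.** We first note that substitutions preserve entailment. Given a substitution $\sigma$ and an interpretation $\mathcal I$, let $\mathcal I^\sigma$ have the same domain and interpret each symbol $s$ as $\mathcal I$ interprets $\sigma(s)$. Then $\mathcal I^\sigma\models\psi$ iff $\mathcal I\models\sigma(\psi)$. So, under either semantics, if $\mathcal B$ entails $\psi$ then $\sigma(\mathcal B)$ entails $\sigma(\psi)$.

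Identify the symbols of the signature with distinct rational numbers. Let $\varphi$ be one of the finitely many generating sentences, and let $s_1,\dots,s_k$ be its distinct symbols. Let $S_\varphi\subseteq\mathbb Q^k$ consist of the tuples $t$ in which each $t_i$ is a symbol of the same kind and arity as $s_i$. Write $\varphi(t)$ for the corresponding instance. For a finite base $\mathcal B$, put
$$Z_\varphi(\mathcal B)=\{t\in S_\varphi\mid\mathcal B\text{ entails }\varphi(t)\}.$$

For $t\in Z_\varphi(\mathcal B)$, let $V_t\subseteq\mathbb Q^k$ be the affine subspace defined by

- the equations $x_i=x_j$ for which $t_i=t_j$, and
- the equations $x_i=t_i$ for which $t_i$ occurs in $\mathcal B$.

Let $t'\in V_t\cap S_\varphi$. The map that sends each $t_i$ to $t'_i$ and fixes all other symbols is a well-defined substitution, and it fixes every symbol of $\mathcal B$. Hence $t'\in Z_\varphi(\mathcal B)$.

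Since $\mathcal B$ is finite, only finitely many subspaces $V_t$ occur. Their union $V$ is therefore the common zero set of some polynomials, and $Z_\varphi(\mathcal B)=S_\varphi\cap V$. Consequently $Z_\varphi(\mathcal B)$ is determined by the ideal of polynomials that vanish on it: it is the zero set of that ideal within $S_\varphi$.

Now let $\mathrm{Mod}(\mathcal B_0)\subseteq\mathrm{Mod}(\mathcal B_1)\subseteq\cdots$ with every $\mathcal B_n$ finite. The sets $Z_\varphi(\mathcal B_n)$ decrease, so their ideals increase. By Hilbert's basis theorem, every increasing sequence of ideals in $\mathbb Q[x_1,\dots,x_k]$ stabilises. As there are finitely many generating sentences, for large $n$ we have $Z_\varphi(\mathcal B_n)=Z_\varphi(\mathcal B_{n+1})$ for all of them. Every member of $\mathcal B_n$ is an instance of a generating sentence, so $\mathcal B_{n+1}$ entails $\mathcal B_n$. Thus there is no eviction chain. The second assertion follows from Lemma 2 and Theorem 3. ∎

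**Proof of Corollary 16.** Under the standard translation into first-order logic, with atoms read as nullary relation symbols, each language is finitely patterned. Each has an inconsistent finite base: respectively $\{P(a),P\sqsubseteq\neg P\}$, $\{P(a),\neg P(a)\}$ and $\{p,\neg p\}$. Theorem 15 gives eviction-compatibility.

The bases $\{P_1(a),\dots,P_n(a)\}$, or $\{p_1,\dots,p_n\}$ in the propositional case, define a strictly decreasing sequence of sets of models. It is a reception chain because $\emptyset\in\mathrm{FR}$. The three systems are compact, so by Theorem 3 none is reception-compatible. ∎
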